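# A short proof of the rate of convergence for banded autocovariance estimators of high dimensional linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of the operator norm rate stated by Furmańczyk (2021) for banded sample autocovariance matrices of a high dimensional linear process. One estimate, derived from the inequality $e^{x-|x|^s}\le 1+x+|x|^s$, covers Gaussian, sub-Gaussian and heavy-tailed noise, and no concentration or moment inequality is quoted for it. The published statement is false in part of its range, as we show by examples. We prove its rate for summable coefficients and $\beta\ge4$ moments, and a corrected rate for $2<\beta<4$. For light-tailed noise, a supplementary argument extends the published rate to coefficients in $\ell^\theta$ with $\theta<4/3$. It can fail for every $\theta>4/3$.

**Keywords** High dimensional data · Linear process · Autocovariance matrix · Banding · Maximal inequality

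## 1 Introduction

Banding is a standard way to estimate a large covariance matrix whose entries decay away from the diagonal. It was analysed for independent data by Bickel and Levina (2008) and for linear processes by Bhattacharjee and Bose (2014). Theorem 1 of Furmańczyk (2021) asserts rates under weaker conditions on both the coefficients and the noise. That theorem is our subject.

Let

$$X_t=\sum_{j=0}^\infty\Psi_j\varepsilon_{t-j},\tag{1}$$

with $p\times p$ coefficients $\Psi_j$ and i.i.d. centred vectors $\varepsilon_t=(\varepsilon_{t,1},\dots,\varepsilon_{t,p})'$ having covariance matrix $\Sigma$. The coordinates of $\varepsilon_t$ may be dependent. The dimension $p=p(n)\ge2$ and the model may change with the sample size $n$, but all constants are independent of $n$. The letter $C$ denotes such a constant, not always the same one. Three kinds of noise are considered:

**(Gauss)** $\varepsilon_t$ is Gaussian.

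**(SGauss)** $E\exp(x\varepsilon_{i,u}\varepsilon_{j,v})\le\exp(\sigma^2x^2/2)$ for all real $x$, all $u,v$ and all $i\ne j$.

**(NGa$_\beta$)** $\max_uE|\varepsilon_{1,u}|^\beta\le C$, where $\beta>2$.

The original (SGauss) also includes $i=j$, which forces $\varepsilon_t=0$ unless the products are centred. The version above follows from either reading.

For $0\le k\le n/2$ put $N=n-k$. The autocovariance matrix at lag $k$ and its sample version are

$$\Gamma_k=\sum_{j=0}^\infty\Psi_{j+k}\Sigma\Psi_j',\qquad\hat\Gamma_k=\frac1N\sum_{t=k+1}^nX_tX_{t-k}'.\tag{2}$$

For a matrix $M=(m_{ab})$ let $B_l(M)=(m_{ab}\mathbf 1(|a-b|\le l))$. The published assertion is

$$\|B_{l_n}(\hat\Gamma_k)-\Gamma_k\|_2=\mathcal O_P\big(\|\Sigma\|_{(1,1)}\,c_n^{\alpha/(\alpha+1)}\big),\qquad l_n=c_n^{-1/(\alpha+1)}.\tag{3}$$

Here $\alpha$ measures the off-diagonal decay, $c_n=\sqrt{n^{-1}\log p}$ for the first two kinds of noise, and $c_n=p^{2/\beta}\sqrt{n^{-1}\log p}$ for the third.

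Our contribution is a single short argument for all three kinds. We bound the expected entrywise error by the largest empirical moment of a noise coordinate. Expectations pass through the series (1) by the triangle inequality, and each value of $c_n$ comes from a brief estimate of that empirical moment.

The original argument uses a different imported inequality for each kind of noise. Related entrywise bounds rest on the Hanson–Wright inequality (Shu and Nan 2019) or on the Beveridge–Nelson decomposition (Mendes and Lopes 2023). We use instead an exponential supermartingale of the kind found in Bercu and Touati (2008) and Fan et al. (2017), and we prove what we need about it.

Section 2 states the results, explains which published hypotheses must be corrected, and compares the proofs. All proofs are in the Appendix.

## 2 The rate of convergence of the banded estimator

We write $\|M\|_2$ for the operator norm, $\|M\|_F$ for the Frobenius norm, and

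$$\|M\|_\infty=\max_{a,b}|m_{ab}|,\qquad\|M\|_{(1,1)}=\max_b\sum_a|m_{ab}|,\qquad\|M\|_*=\max(\|M\|_{(1,1)},\|M'\|_{(1,1)}).$$

The norm $\|\cdot\|_*$ is submultiplicative and monotone in the absolute values of the entries. It dominates the operator norm, since $\|M\|_2^2\le\|M'M\|_{(1,1)}\le\|M\|_*^2$.

Let $r_j=\|\Psi_j\|_*$ and fix $\alpha>0$. In this notation the conditions of Furmańczyk (2021) are:

**(A1)** $\|\Psi_j-B_t(\Psi_j)\|_*\le Cd_jt^{-\alpha}$ for all $t>0$ and $j\ge0$, where $\sum_{j\ge0}d_j^2\le C$.

**(A2)** $\|\Sigma-B_t(\Sigma)\|_*\le Ct^{-\alpha}$ for all $t>0$.

**(A3)** $\sum_{j\ge0}r_j^2\le C$.

**(A4)** $\sum_{j\ge0}r_j\le C$.

**(A5)** $\lambda_{\max}(\Sigma)\le C$.

Note that (A4) implies (A3). Light tails will be used only through the condition

**(M)** $\max_uE|\varepsilon_{1,u}|^m\le C_m$ for every positive integer $m$.

It follows from (Gauss) and (A5), because the variances are then bounded. It also follows from (SGauss), because

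$$(E|\varepsilon_{1,u}|^m)^2=E|\varepsilon_{1,u}\varepsilon_{2,u}|^m\le m!\,Ee^{|\varepsilon_{1,u}\varepsilon_{2,u}|}\le2\,m!\,e^{\sigma^2/2}.$$

### 2.1 The main results

**Theorem 1** *Assume (A1), (A2), (A4) and one of the following:*

*(a) (M) holds, $p=\mathcal O(n^{\gamma/2})$ for some $\gamma>1$, and $c_n=\sqrt{n^{-1}\log p}$;*

*(b) (NGa$_\beta$) holds with $\beta\ge4$, and $c_n=p^{2/\beta}\sqrt{n^{-1}\log p}\to0$;*

*(c) (NGa$_\beta$) holds with $2<\beta<4$, and $c_n=p^{2/\beta}(n^{-1}\log p)^{1-2/\beta}\to0$.*

*Then, for $l_n=c_n^{-1/(\alpha+1)}$,*

$$E\|B_{l_n}(\hat\Gamma_k)-\Gamma_k\|_2=\mathcal O\big(c_n^{\alpha/(\alpha+1)}\big).\tag{4}$$

*In particular, (3) holds if $\|\Sigma\|_{(1,1)}$ is bounded away from zero.*

The last proviso is used tacitly in formula (26) of Furmańczyk (2021). It is automatic when $\Sigma$ is the leading block of a fixed nonzero infinite matrix.

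The theorem rests on the following non-asymptotic bound.

**Lemma 1** *Assume (A4). Let $1<s\le2$ and*

$$V_s=E\max_{1\le u\le p}\frac1N\sum_{t=1}^N|\varepsilon_{t,u}|^{2s}<\infty.$$

*Then*

$$E\|\hat\Gamma_k-\Gamma_k\|_\infty\le4\Big(\sum_{j\ge0}r_j\Big)^2V_s^{1/s}\Big(\frac{\log(2p^2)}N\Big)^{1-1/s}.$$

### 2.2 Remarks on the condition (A3)

In case (a), the published theorem assumes only (A3). This allows long memory, and an extra factor is then needed. Put $\rho_h=\sum_{j\ge0}r_jr_{j+|h|}$ for $h\in\mathbb Z$.

**Proposition 1** *In case (a) of Theorem 1, replace (A4) by (A3). Fix $1\le\nu<2$ and let $\Lambda_n=(\sum_{|h|<n}\rho_h^\nu)^{1/\nu}$. Then*

$$E\|B_{l_n}(\hat\Gamma_k)-\Gamma_k\|_2=\mathcal O\big((1+\Lambda_n)\,c_n^{\alpha/(\alpha+1)}\big).$$

*In particular, (4) holds whenever $\sum_jr_j^\theta\le C$ for some $1\le\theta<4/3$.*

### 2.3 Remarks on the published statement

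Theorem 1 departs from the published statement in three places: the summability condition in (a), the value of $c_n$ in (c), and the lower bound on $\|\Sigma\|_{(1,1)}$. In each place the published statement is false.

**Proposition 2** *For every $\alpha>0$ there are models satisfying (A1), (A2) and (A5), with $k=0$ and $p\to\infty$, of each of the following kinds.*

*(i) For any $\frac12<\kappa<\frac12+\frac{\alpha}{4(\alpha+1)}$: $r_j=(j+1)^{-\kappa}$, so (A3) holds; $p=n$ and $\Sigma=I$; and (3) fails with $c_n=\sqrt{n^{-1}\log p}$. The noise can be taken Gaussian or bounded.*

*(ii) For any $2<\beta<4$: (NGa$_\beta$) and (A4) hold, $\Sigma$ is a fixed multiple of $I$, and $p^{2/\beta}\sqrt{n^{-1}\log p}\to0$. Yet $\|B_{l_n}(\hat\Gamma_0)-\Gamma_0\|_2\to\infty$ in probability, for every choice of $l_n\ge0$.*

*(iii) (Gauss) and (A4) hold, $p=n$, $\|\Sigma\|_{(1,1)}\to0$, and (3) fails.*

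As $\alpha\to\infty$, the range in (i) fills $(1/2,3/4)$. Hence $4/3$ in Proposition 1 cannot be replaced by a larger number. The threshold $\kappa=3/4$ is the classical one of Rosenblatt (1961); see Zhai et al. (2026) for its role in high dimensions.

### 2.4 Comparison with previous studies

The division into banding bias and entrywise error is that of Bickel and Levina (2008). The expansion (5) below and the bias bound of Lemma 2 appear in Furmańczyk (2021), who follows Bhattacharjee and Bose (2014). The main simplification is in the probabilistic part.

For that part, Furmańczyk (2021) quotes a Gaussian large deviation lemma, a sub-Gaussian maximal inequality, Pisier's inequality and a moment bound for independent sums. Tail probabilities are then summed over all pairs of lags. The argument has three gaps:

- Its inequality (24) applies a union bound to a sum without dividing the threshold among the terms.
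- A sum of $n-k$ products is given the sub-Gaussian constant of a single product.
- The products are treated as independent with $\beta$ moments, although lagged products overlap and squares need only have $\beta/2$ moments.

A direct repair under (A4) would split the products into independent subsequences, and then use Bernstein's inequality for light tails and a moment inequality for heavy tails. Our proof of Theorem 1 needs none of these inequalities, no splitting and no tail probabilities.

The related results known to us have different scopes. Bhattacharjee and Bose (2014) require exponential moments and stronger conditions on the coefficients. Shu and Nan (2019) allow long memory, but work at lag zero with independent scalar innovations and treat each type of tail separately. Mendes and Lopes (2023) allow dependent innovations, but need sub-Weibull tails and weighted summability.

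The supermartingale in Lemma 3 is not new. Sharper forms are in Bercu and Touati (2008, Lemma B.1) for $s=2$ and in Fan et al. (2017) for $1<s<2$. The lemma itself is a martingale version of Nemirovski's inequality; see Dümbgen et al. (2010) and Bühlmann and van de Geer (2011, Chapter 14). Dai and Zhang (2025) apply another martingale version to autocovariances of binary series. Theirs has the maximum over coordinates inside the sum over time, which would cost a factor $\log p$ for Gaussian noise. Keeping the maximum outside the sum is what lets one estimate serve all three kinds of noise.

### 2.5 Conclusions

With summable coefficients, all the rates follow from Lemma 1 and a deterministic bound. They hold in expectation, and sub-Gaussianity can be weakened to (M). Theorem 1(c) and Proposition 1 give valid bounds under the remaining published hypotheses, where (3) can fail. We do not decide whether (4) holds at the endpoint $\theta=4/3$.

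## Appendix

**Lemma 2** *Assume (A1)–(A3) and $\max_u\Sigma_{uu}\le C$. Then $\|\Gamma_k-B_l(\Gamma_k)\|_*\le Cl^{-\alpha}$ for all $l>0$.*

**Proof** Taking $t=1/2$ in (A2) gives $\|\Sigma\|_*\le C$. Let $|M|$ be the matrix of absolute values, and put $M^\circ=|M-B_{l/3}(M)|$. If $|a-b|>l$, every chain of indices $a,u,v,b$ has a step longer than $l/3$. So, entrywise,

$$|A\Sigma D-B_l(A\Sigma D)|\le A^\circ|\Sigma||D|+|A|\Sigma^\circ|D|+|A||\Sigma|D^\circ.$$

Applied to each term of $\Gamma_k$ in (2), this gives

$$\|\Gamma_k-B_l(\Gamma_k)\|_*\le Cl^{-\alpha}\sum_{j\ge0}(d_{j+k}r_j+r_{j+k}r_j+r_{j+k}d_j).$$

The sum is bounded by the Cauchy–Schwarz inequality. $\square$

From now on, $E_t$ denotes conditional expectation given $\mathcal F_t=\sigma(\varepsilon_i:i\le t)$.

**Lemma 3** *Let $1<s\le2$. For $1\le a\le d$, let $(\xi^a_t)$ be an adapted sequence in $L^s$, indexed by a finite interval of integers. Put*

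$$S_a=\sum_t(\xi_t^a-E_{t-1}\xi_t^a),\qquad Q_a=\sum_t(|\xi_t^a|^s+E_{t-1}|\xi_t^a|^s).$$

*Then $E\max_a|S_a|\le2(\log 2d)^{1-1/s}(E\max_aQ_a)^{1/s}$.*

**Proof** For every real $x$,

$$e^{x-|x|^s}\le1+x+|x|^s.$$

Indeed, for $|x|\ge1$ the number $1$ lies between the two sides, and for $|x|\le1$ we have $e^x\le1+x+x^2\le1+x+|x|^s$.

Take $x=\pm\lambda\xi_t^a$ with $\lambda>0$, apply $E_{t-1}$, and use $1+y\le e^y$:

$$E_{t-1}\exp(\pm\lambda\xi_t^a-\lambda^s|\xi_t^a|^s)\le\exp(\pm\lambda E_{t-1}\xi_t^a+\lambda^sE_{t-1}|\xi_t^a|^s).$$

Successive conditioning gives $E\exp(\pm\lambda S_a-\lambda^sQ_a)\le1$. Sum over the $2d$ choices of index and sign. Jensen's inequality then yields $E\max_a(\lambda|S_a|-\lambda^sQ_a)\le\log2d$, so

$$E\max_a|S_a|\le\lambda^{-1}\log2d+\lambda^{s-1}E\max_aQ_a.$$

Choose $\lambda^s=(\log2d)/E\max_aQ_a$. If the denominator vanishes, so does every $S_a$. $\square$

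**Proof of Lemma 1** By (A4), the series (1) converges absolutely in $L^2$. Hence, in $L^1$,

$$\hat\Gamma_k-\Gamma_k=\frac1N\sum_{i,j\ge0}\Psi_iW_{ij}\Psi_j',\qquad W_{ij}=\sum_{t=k+1}^n\big(\varepsilon_{t-i}\varepsilon_{t-k-j}'-E\varepsilon_{t-i}\varepsilon_{t-k-j}'\big).\tag{5}$$

Since $\|\Psi_iW_{ij}\Psi_j'\|_\infty\le r_ir_j\|W_{ij}\|_\infty$, it suffices to show that

$$E\|W_{ij}\|_\infty\le4(\log(2p^2))^{1-1/s}(NV_s)^{1/s}.\tag{6}$$

Put $h=|k+j-i|$ and $\xi_t^{uv}=\varepsilon_{t,u}\varepsilon_{t-h,v}$. After a time shift and possibly a transposition, $W_{ij}$ has entries $\sum_{t=1}^N(\xi_t^{uv}-E\xi_t^{uv})$. Moreover $E\xi_t^{uv}=E_{t-1}\xi_t^{uv}$: for $h>0$ both sides vanish, and for $h=0$ the product is independent of the past. These entries are therefore the sums $S_{uv}$ of Lemma 3, with $d=p^2$.

Next,

$$|\xi_t^{uv}|^s\le\tfrac12\big(|\varepsilon_{t,u}|^{2s}+|\varepsilon_{t-h,v}|^{2s}\big).$$

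Applying $E_{t-1}$ to either power on the right leaves it unchanged or replaces it by its mean, which is at most $V_s$. By stationarity, $E\max_{u,v}Q_{uv}\le2NV_s$. Lemma 3 now gives (6). $\square$

**Proof of Theorem 1** We first estimate $V_s$.

In cases (b) and (c), take $s=\min(2,\beta/2)$ and $w=\beta/(2s)\ge1$. By Jensen's inequality,

$$V_s^w\le\sum_{u=1}^pE\Big(\frac1N\sum_{t=1}^N|\varepsilon_{t,u}|^{2s}\Big)^w\le\sum_{u=1}^pE|\varepsilon_{1,u}|^\beta\le Cp.$$

Thus $V_s^{1/s}\le Cp^{2/\beta}$.

In case (a), take $s=2$, an integer $m\ge\gamma/2$, and $Y_{t,u}=\varepsilon_{t,u}^4-E\varepsilon_{t,u}^4$. In the expansion of $E(\sum_{t=1}^NY_{t,u})^{2m}$, a term vanishes if some time index occurs exactly once. At most $m^{2m}N^m$ terms remain, and each is bounded by (M). Therefore

$$V_2\le C+\Big(\sum_{u=1}^pE\Big(\frac1N\sum_{t=1}^NY_{t,u}\Big)^{2m}\Big)^{1/(2m)}\le C+C(pN^{-m})^{1/(2m)}\le C.$$

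In every case, Lemma 1 gives $E\|\hat\Gamma_k-\Gamma_k\|_\infty\le Cc_n$. The band contains at most $2l+1$ entries of each row and column, and the noise variances are bounded. By Lemma 2,

$$\|B_l(\hat\Gamma_k)-\Gamma_k\|_2\le\|B_l(\hat\Gamma_k-\Gamma_k)\|_*+\|\Gamma_k-B_l(\Gamma_k)\|_*\le(2l+1)\|\hat\Gamma_k-\Gamma_k\|_\infty+Cl^{-\alpha}.\tag{7}$$

Since $l_n\to\infty$ and $l_nc_n=l_n^{-\alpha}=c_n^{\alpha/(\alpha+1)}$, taking expectations proves (4). Markov's inequality gives (3). $\square$

This completes the proof of the main theorem. The remaining proofs concern Sections 2.2 and 2.3.

**Proof of Proposition 1** By (7), it suffices to prove

$$E\|\hat\Gamma_k-\Gamma_k\|_\infty\le C\Lambda_n\sqrt{n^{-1}\log p}.\tag{8}$$

We may assume that only finitely many $\Psi_j$ are nonzero, since truncations of (1) converge in $L^2$ and do not increase $\Lambda_n$. We use the following consequence of the inequalities of Burkholder (1973) and Minkowski: for martingale differences $Z_i$ and $q\ge2$,

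$$\Big\|\sum_iZ_i\Big\|_{L^q}^2\le C_q\sum_i\|Z_i\|_{L^q}^2.\tag{9}$$

Fix $q\ge2$ with $\gamma/q\le1/\nu-1/2$.

*Coefficients.* Set $\Psi_j=0$ and $r_j=0$ for $j<0$. Let $U=(r_{t-i})_{t,i}$ and $\tilde U=(r_{t-k-i})_{t,i}$, with rows $k<t\le n$. Then $UU'=\tilde U\tilde U'=R$, where $R=(\rho_{t-t'})_{t,t'}$. The matrix $G=U'\tilde U$ thus satisfies $\|G\|_F=\|R\|_F$ and $\|G\|_2\le\|R\|_2\le\sum_{|h|<n}\rho_h$. For $H=G+G'$, the bound $\nu<2$ and Hölder's inequality give

$$\|H\|_F\le2\sqrt n\,\Lambda_n,\qquad\|H\|_2\le2(2n)^{1-1/\nu}\Lambda_n.\tag{10}$$

Put $w_i=(\sum_jH_{ij}^2)^{1/2}$. Then $H_{ij}\le w_i\le\|H\|_2$ and $\sum_iw_i^2=\|H\|_F^2$.

*The martingale.* The $(a,b)$ entry of $N\hat\Gamma_k$ is $\sum_{i,j}\varepsilon_i'A_{ij}\varepsilon_j$, where $A_{ij}=\sum_{t=k+1}^n\Psi_{t-i}'e_ae_b'\Psi_{t-k-j}$ and $e_a$ is the $a$th unit vector. The absolute values of the entries of $A_{ij}$ sum to at most $G_{ij}$. The centred entry equals $\sum_i\xi_i$, where

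$$\xi_i=\sum_{j\le i}f_{ij},\qquad f_{ii}=\varepsilon_i'A_{ii}\varepsilon_i-E\varepsilon_i'A_{ii}\varepsilon_i,\qquad f_{ij}=\varepsilon_i'(A_{ij}+A_{ji}')\varepsilon_j\quad(j<i).$$

We have $E_{i-1}\xi_i=0$, and (M) gives $\|f_{ij}\|_{L^{2q}}\le CH_{ij}$. For fixed $i$, the variables $f_{ii},f_{i,i-1},\dots$ are martingale differences. So (9) gives $\|\xi_i\|_{L^{2q}}\le Cw_i$. In particular, $Q=Q_{ab}=\sum_i(\xi_i^2+E_{i-1}\xi_i^2)$ has mean at most $C\|H\|_F^2$.

*Fluctuations of $Q$.* We use the projections $\Delta_j=E_j-E_{j-1}$, as in Wu (2005). For $i<j$ we have $\Delta_j(\xi_i^2)=0$, and $\|\Delta_j(\xi_j^2)\|_{L^q}\le Cw_j^2$. For $i>j$, the variable $(\xi_i-f_{ij})^2$ does not involve $\varepsilon_j$, so $\Delta_j$ annihilates it. Hence

$$\|\Delta_j(\xi_i^2)\|_{L^q}\le2\|f_{ij}(2\xi_i-f_{ij})\|_{L^q}\le CH_{ij}w_i.$$

The contraction $E_{i-1}$ commutes with $\Delta_j$. It follows that $\|\Delta_jQ\|_{L^q}\le C(w_j^2+\sum_iH_{ij}w_i)$. The Euclidean norm of this sequence in $j$ is at most $C\|H\|_2\|H\|_F$. By (9), the same bound holds for $\|Q-EQ\|_{L^q}$. From (10) and the choice of $q$,

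$$E\max_{a,b}Q_{ab}\le C\|H\|_F^2+Cp^{2/q}\|H\|_2\|H\|_F\le Cn\Lambda_n^2.$$

Lemma 3 with $s=2$ gives (8).

For the last assertion take $1/\nu=2/\theta-1$. Then $1\le\nu<2$, and Young's convolution inequality gives $\Lambda_n\le(\sum_jr_j^\theta)^{2/\theta}$. $\square$

**Proof of Proposition 2** We use throughout that $\|M\|_2\ge\|M\|_\infty$.

(i) Let $\Psi_j=(j+1)^{-\kappa}I$. Let the $\varepsilon_{t,u}$ be independent standard normal variables, or independent random signs. With $G$ and $R$ as above, for $k=0$ and without truncation,

$$Z=(\hat\Gamma_0-\Gamma_0)_{11}=\frac1n\sum_{i,j}G_{ij}\big(\varepsilon_{i,1}\varepsilon_{j,1}-\mathbf 1(i=j)\big).$$

The sequence $\rho_h$ decreases in $|h|$, and $\rho_n\ge n(2n)^{-2\kappa}\ge n^{1-2\kappa}/4$. Also $G_{ii}\le\rho_0$ and $\sum_iG_{ii}=n\rho_0$. Since $\|G\|_F=\|R\|_F\ge n\rho_n$ and $\kappa<3/4$, for large $n$ we get

$$EZ^2\ge\frac2{n^2}\sum_{i\ne j}G_{ij}^2\ge2\Big(\rho_n^2-\frac{\rho_0^2}n\Big)\ge\rho_n^2.$$

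Polynomials of degree at most two in independent signs or standard normals satisfy $EZ^4\le81(EZ^2)^2$ (O'Donnell 2014, Chapters 9 and 11). By Fatou's lemma, so do their $L^2$ limits. The Paley–Zygmund inequality now gives

$$P\big(|Z|\ge n^{1-2\kappa}/8\big)\ge P\big(Z^2\ge\tfrac14EZ^2\big)\ge\frac9{16}\cdot\frac1{81}.$$

Banding keeps the diagonal, and $2\kappa-1<\alpha/(2\alpha+2)$. Hence (3) fails.

(ii) Since $\beta<4$, we can choose $\delta$ and then $b$ with

$$\beta/2-1<\delta<\beta/4,\qquad\beta<b<2+2\delta.$$

Let $p=\lceil n^\delta\rceil$ and $X_t=\varepsilon_t$. Take independent symmetric coordinates with $P(|\varepsilon_{t,u}|>x)=x^{-b}$ for $x\ge1$. All the stated hypotheses hold, with $\Sigma=\frac b{b-2}I$. For each fixed $K\ge1$,

$$P\Big(\max_u(\hat\Gamma_0)_{uu}\le K\Big)\le P\Big(\max_{t\le n,\,u\le p}\varepsilon_{t,u}^2\le Kn\Big)\le\exp\big(-np(Kn)^{-b/2}\big)\to0.$$

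So the largest diagonal error tends to infinity in probability.

(iii) Let $p=n$, and let $X_t=\varepsilon_t$ be Gaussian with $\Sigma=p^{-\alpha}(e_1+e_p)(e_1+e_p)'$. Then $\|\Sigma-B_t(\Sigma)\|_*=p^{-\alpha}\mathbf 1(t<p-1)\le t^{-\alpha}$, so (A2) holds. For large $n$ we have $l_n<p-1$, and banding deletes the $(1,p)$ entry. The error is then at least $p^{-\alpha}=\|\Sigma\|_{(1,1)}/2$, which contradicts (3). $\square$
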